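\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ts}{\theta^*}

\begin{document}
\title{Byzantine-robust one-step estimation at full efficiency\\ by designing the data split}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many Byzantine machines a distributed M-estimator can tolerate without losing efficiency. When $N=mn$ observations are split at random among $m$ machines, root-$N$ consistency is lost once the number $b$ of faulty machines exceeds the order $\sqrt m$. We propose a Designed One-Step Estimator (DOSE) that removes this limit. The observations are put once into a balanced order, without knowledge of the loss, and each machine still stores at most $n$ of them. For $m\le n^{1-\epsilon}$, DOSE is asymptotically equivalent to the full-sample M-estimator under any Byzantine fraction below $1/2$, for logistic regression, quantile regression and every other score with a little regularity in the data. For smooth scores a plain partition suffices. For $b\le m^{1-\epsilon}$ no regularity in the data is needed, and a lower bound for all layouts and protocols shows that this range cannot be enlarged. Looking at the data is necessary: against $b=m^\gamma$ machines, the best efficiency of a layout that ignores the data is exactly $1/\lfloor1/(1-\gamma)\rfloor$ whenever $1/(1-\gamma)$ is not an integer.
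\end{abstract}

\noindent{\it Keywords:} Distributed inference; Byzantine-robustness; asymptotic efficiency; discrepancy; M-estimation.

\section{Introduction}\label{sec1}
A dataset that is too large for one computer is usually divided among many, and a central processor combines their reports. Some machines may suffer Byzantine failures and report arbitrary values. One would like the combined estimator to behave as if all the data had been analyzed on a single reliable machine.

Let $X_1,\dots,X_N$ be i.i.d.\ with law $P$ on $\R^q$, and let $f(x,\theta)$ be a loss that is convex in $\theta\in\R^p$. The target and the global M-estimator are
\[
\ts=\operatorname*{argmin}_{\theta\in\Theta}\E f(X,\theta),\qquad
\hat\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\sum_{i=1}^Nf(X_i,\theta).
\]
There are $m$ machines, each with room for $n=N/m$ observations, and at most $b=\alpha m$ of them are Byzantine.

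Without failures, one Newton step recovers the global estimator \citep{huang}. With failures, the median of the local estimators has efficiency $2/\pi$. \citet{tu} raise this towards $3/\pi$ by combining quantiles. \citet{wang} build on that aggregator in their Robust One-Step Estimator (ROSE), which also allows anomalous data on the central processor. Their normal limit requires $\alpha=o(1/\sqrt{pm})$ and $m=o(n)$, whereas their experiments use $\alpha=0.1$ and $0.2$. No better aggregator can close this gap. If the machines hold independent samples, every protocol has worst-case error at least of order $\alpha/\sqrt n$ \citep{yin}, which exceeds $N^{-1/2}$ when $b\gg\sqrt m$. For the dependence on dimension in this model, see \citet{zhu}.

In the experiments of \citet{wang}, however, it is the analyst who hands the data to the machines, and the split can then be chosen. Earlier work uses this freedom for redundancy. \citet{draco} recover exact gradients with $2b+1$ copies of each observation. \citet{detox} use logarithmically many copies against randomly located failures. \citet{byzshield} and \citet{aspis} bound the fraction of gradients that an omniscient adversary can distort. \citet{data} store coded data for losses that depend on a linear predictor. These schemes use extra storage or computation, their assignments ignore the values of the data, and they do not address statistical efficiency.

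\subsection{Our contributions}
First, we give a layout of the data that depends on the observations but not on the loss, so that it is computed once for all later analyses. It uses no extra storage. With it, a one-step estimator has efficiency $1$ under a constant Byzantine fraction (Theorems \ref{th1} and \ref{th2}). Second, the estimator needs no empirical Hessian. It therefore covers quantile regression, and it allows $m$ to grow faster than $n$ when $b$ is somewhat below $\sqrt N$. \citet{wang} leave both cases open. Third, we find the exact efficiency attainable by layouts that ignore the data (Theorem \ref{th3}). Finally, we show that no layout works for all bounded scores when $\log b/\log m\to1$ (Theorem \ref{th4}). The lower bounds allow unlimited communication and computation. Table \ref{T1} summarizes the results.

\begin{table}[h]\centering
\caption{Best efficiency relative to $\hat\theta^*$ against $b=m^\gamma\le N^{1/2-\epsilon}$ machines, where $1/2<\gamma<1$ and $1/(1-\gamma)$ is not an integer.}\label{T1}
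\begin{tabular}{lll}\toprule
Layout & No copies & Copies allowed\\\midrule
Ignores the data & $0$ \citep{yin} & $1/\lfloor1/(1-\gamma)\rfloor$\\
Uses the data & $1$ for smooth scores, & $1$ for all scores\\
 & $0$ for some bounded scores & \\\bottomrule
\end{tabular}
\end{table}

Several tools are borrowed. The order is built with the Gram--Schmidt walk \citep{bansal}, augmented by identity coordinates as in \citet{harshaw}. Repeated balanced halving is a standard way to compress a sample \citep{chazelle,dwivedi}, and \citet{lu} use balanced orders for stochastic gradient descent. The graph of disagreements between machines appears in \citet{aspis}, and discarding disputing pairs goes back to \citet{hirt}. The lower bounds rest on a coupling (Lemma \ref{lcouple}) that we believe to be new. When no observation is copied, it reduces to a bound of the type given by \citet{marton}.

Section \ref{sec2} constructs the balanced order and Section \ref{sec3} the estimator. Section \ref{sec4} states the main results, Section \ref{sec5} discusses their limits, and Section \ref{sec6} lists the assumptions. All proofs are in the Supplementary Material at the end.

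\subsection{Notations}
Write $[m]=\{1,\dots,m\}$ and $\ell=\log N$, and let $\Phi$ be the standard normal distribution function. The Euclidean and spectral norms are $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $L^2(P)$. Let $\psi(x,\theta)$ be a subgradient of $f(x,\cdot)$, called the score, and write $\psi_\theta=\psi(\cdot,\theta)$ and $\psi^*=\psi_{\ts}$. Put
\[
\Psi(\theta)=\E\psi_\theta(X),\qquad \bH=\nabla\Psi(\ts),\qquad \Sigma=\bH^{-1}\E(\psi^*\psi^{*\top})\bH^{-1}.
\]
The average of $h$ over the sample is $P_Nh$. Throughout, $m\to\infty$, $m^c\le n\le m^{1/c}$ and $1\le b\le\alpha_0m$, where $c>0$ and $\alpha_0<1/2$ are fixed, as are $p$ and $q$. Constants $C$ do not depend on $m,n,b$. Assumptions \ref{a1}--\ref{a4} are in force.

\section{The balanced order}\label{sec2}
\subsection{Motivation}
A \emph{layout} is a measurable rule that, given the observations and a random seed, assigns to each machine a list of at most $n$ indices. The machine stores the corresponding observations. The lists and the seed are public, and the rule may not depend on the loss. A layout is \emph{blind} if it does not depend on the observations either.

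A \emph{protocol} is any interactive randomized procedure by which the central processor obtains an estimate from the machines. As in \citet{wang}, the central processor computes correctly but has no trusted data. An \emph{attack} may inspect the data and the layout, select at most $b$ machines, and replace all their messages.

The bias of a robust aggregator is roughly the fraction of false reports times the spread of the true ones. A random split gives $\alpha\times n^{-1/2}$. A balanced order helps in two ways. It reduces the spread. It also makes the first $N/r$ observations almost as informative as all $N$, which frees room for $r$ copies of each and so reduces the fraction of false reports.

\subsection{Construction}
Let $\HH$ be the reproducing kernel Hilbert space of the kernel $\mathcal K_x(x')=e^{-\|x-x'\|}$. It is the Sobolev space of order $\nu=(q+1)/2$ on $\R^q$, with an equivalent norm \citep[Chapter 10]{wendland}. We use the following theorem of \citet{bansal}. Given finitely many vectors $v_t$ of norm at most $1$, a randomized polynomial-time algorithm outputs signs $\varepsilon_t=\pm1$ with
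\begin{equation}\label{gsw}
\E\exp\Big\langle w,\sum_t\varepsilon_tv_t\Big\rangle\le\exp(20\|w\|^2)\quad\text{for all }w.
\end{equation}

A set $A$ of at least two observations is ordered recursively. If $|A|$ is odd, a uniformly chosen member takes the middle position. The others are paired as $(x_t,x_t')$ in order of their indices. Apply \eqref{gsw} to
\[
v_t=\frac{e_t}{\sqrt2}\oplus\frac{\mathcal K_{x_t}-\mathcal K_{x_t'}}{2\sqrt2},
\]
where the $e_t$ are orthonormal. If $\varepsilon_t=1$, send $x_t$ to the left half and $x_t'$ to the right half; otherwise do the reverse. Then order each half in the same way.

Applied to the whole sample, this gives the \emph{balanced order} $X_{(1)},\dots,X_{(N)}$. Independent fair signs give instead the \emph{blind order}, which is independent of the data. For an interval $J\subset[N]$ define
\[
S_J(h)=\sum_{i\in J}\{h(X_{(i)})-P_Nh\}.
\]

\begin{lemma}\label{lbal}
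Fix $h\in L^2(P)$ and $g\in\HH$, and let $u=h-g$. For the blind order, take $g=0$.
\begin{itemize}
\item[(1)] For each interval $J$, $\{\E S_J(h)^2\}^{1/2}\le C(|J|^{1/2}\|u\|_2+\ell\|g\|_\HH+\ell\|h\|_2)$.
\item[(2)] Given the data, with probability at least $1-2Ne^{-z}$, every interval $J$ satisfies
\begin{align*}
|S_J(h)|\le{}& C\sqrt z\min\Big\{|J|^{1/2}\max_i|u(X_i)|,\ \ell\,(NP_Nu^2)^{1/2}\Big\}\\
&+C\sqrt z\,\ell\|g\|_\HH+C\ell\max_i|h(X_i)|.
\end{align*}
\end{itemize}
\end{lemma}

\subsection{Application to M-estimation}
Two quantities describe how well the order balances a given score. Let $\mathcal X_N$ be any sets with $N\PP(X\notin\mathcal X_N)\to0$, let $B_*$ be the ball around $\ts$ in Section \ref{sec6}, and define
\begin{align*}
\tau_N&=\max_{l\le p}\inf_{g\in\HH}\big\{\|\psi^*_l-g\|_2+N^{-1/4}\|g\|_\HH\big\},\\
\Gamma_N&=1+\max_{l\le p}\sup_{\theta\in B_*}\inf_{g\in\HH}\Big\{\sqrt n\sup_{x\in\mathcal X_N}|\psi_l(x,\theta)-g(x)|+\|g\|_\HH\Big\}.
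\end{align*}
The algorithm needs to know neither of them.

\begin{lemma}\label{lapp}
\begin{itemize}
\item[(1)] For every score and every $P$, $\tau_N\to0$.
\item[(2)] Suppose that $\|X\|$ is sub-exponential, that $\psi^*$ has polynomial growth on $\R^q$, and that $\E\|\psi^*(X+z)-\psi^*(X)\|^2\le C\|z\|^\kappa$ for $\|z\|\le1$ and some $\kappa>0$. Then $\tau_N=O(N^{-c'})$ for some $c'>0$.
\item[(3)] Suppose that $\|X\|$ is sub-exponential and that $\psi_\theta$ has $\lceil\nu\rceil$ continuous derivatives in $x$. If $\psi_\theta$ and these derivatives have polynomial growth uniformly on $B_*$, then $\Gamma_N\le\ell^{C}$ for suitable $\mathcal X_N$.
\end{itemize}
\end{lemma}

\begin{remark}
Logistic regression and least squares with sub-Gaussian data satisfy (2) and (3). Quantile regression with bounded covariates, a sub-exponential response and a bounded conditional density satisfies (2) with $\kappa=1$.
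\end{remark}

\section{The DOSE algorithm}\label{sec3}
\subsection{Blocks and the robust score}
Choose integers $r$, $D$ and $k$, and put
\[
M=mD,\qquad s=\lfloor n/(rD)\rfloor,\qquad K=Ms.
\]
Cut the first $K$ positions of the order into $m$ consecutive intervals. Machine $j$ \emph{owns} the $j$-th interval, which is cut further into $D$ consecutive blocks of size $s$. Draw independent uniform permutations $\Pi_{d,t}$ of $[m]$, for $d\in[D]$ and $2\le t\le r$. The $d$-th block of machine $j$ is stored on $j,\Pi_{d,2}(j),\dots,\Pi_{d,r}(j)$, its \emph{holders}. Each machine stores at most $rDs\le n$ observations. Write $P_Kh$ for the average of $h$ over the first $K$ positions.

We use two tunings.
\begin{itemize}
\item[(P)] \emph{Partition:} $r=D=1$ and $k=b$. Every observation is on exactly one machine.
\item[(R)] \emph{Replication:} raise $b$ to $\lceil\sqrt m\rceil$ if it is smaller, and take
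\[
r=\Big\lceil\frac{\log(b\ell^7)}{\log(1/2\alpha)}\Big\rceil,\qquad D=\Big\lceil\frac{b^2\ell^8}{m}\Big\rceil,\qquad k=\lceil16b\ell\rceil .
\]
\end{itemize}
Under (R) we assume $b\ell^5\le\sqrt N$. Then $r=O(\ell)$ and $rD=o(n)$, so $K\sim N/r$. The remaining observations are not stored.

To evaluate the score at $\theta$, each machine reports the average of $\psi_\theta$ over each block that it holds. Two machines are \emph{in dispute} if they report different values for the same block. The central processor removes disputing pairs one at a time until none is left. Each block receives the common value reported by its remaining holders, or $0$ if there are none. In each coordinate, the $k$ largest and $k$ smallest of these $M$ values are dropped and the rest are averaged. Call the result $\hat\Psi(\theta)$.

\begin{lemma}\label{lagg}
With probability tending to one over the permutations, for all data, attacks, $\theta$ and $l\le p$,
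\[
|\hat\Psi_l(\theta)-P_K\psi_l(\cdot,\theta)|\le\frac{4k}{Ms}\max_{\text{blocks }J}|S_J(\psi_l(\cdot,\theta))|.
\]
\end{lemma}

\subsection{The one-step estimator}
Let $\omega=\lceil N^{3/4}\rceil/N$. ``Rounding'' means moving to a nearest point of the grid $N^{-1}\mathbb Z^p$.

\paragraph{Algorithm 1 (DOSE).}
\begin{enumerate}
\item Each machine minimizes the loss over $\Theta$ on the observations it owns. Let $\theta_0$ be the rounded coordinatewise median of the reported minimizers.
\item For $t=0,\dots,T-1$, obtain $\hat\Psi$ at $\theta_t$ and at $\theta_t+\omega e_l$, $l\in[p]$, in one round. Let $\hat\bH_t$ have columns $\{\hat\Psi(\theta_t+\omega e_l)-\hat\Psi(\theta_t)\}/\omega$. Obtain $\theta_{t+1}$ by rounding $\theta_t-\hat\bH_t^{-1}\hat\Psi(\theta_t)$, or keep $\theta_t$ if $\hat\bH_t$ is singular.
\item Output $\hat\theta=\theta_T$.
\end{enumerate}
If $m\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, take $T=1$. Otherwise take $T$ to be a large enough constant, depending only on $c$.

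\begin{remark}
Under (P) a machine sends $O(p^2)$ numbers per round, as in ROSE. Under (R) it sends $O(p^2rD)$ numbers. Up to logarithmic factors, $rD$ is $b^2/m$, and it is always $o(n)$.
\end{remark}

\section{Theoretical results for DOSE}\label{sec4}
\subsection{Asymptotic normality}
Call $\hat\theta$ \emph{oracle-equivalent} if $\sqrt N\|\hat\theta-\hat\theta^*\|\to0$ in probability, uniformly over all attacks. In that case $\sqrt N(\hat\theta-\ts)\stackrel d\to\mathbf N(0,\Sigma)$, and the efficiency is $1$.

\begin{theorem}[Partition]\label{th1}
Use the balanced order and tuning (P). If $b\,\Gamma_N\ell^2=o(\sqrt N)$, then DOSE is oracle-equivalent.
\end{theorem}

For smooth scores the tolerable number of faulty machines thus rises from $\sqrt m$ to $\sqrt N$, up to logarithms. The next theorem dispenses with smoothness.

\begin{theorem}[Replication]\label{th2}
Use the balanced order and tuning (R), with $b\ell^5\le\sqrt N$. Uniformly over all attacks,
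\[
\sqrt N\|\hat\theta-\hat\theta^*\|=O_p(\sqrt r\,\tau_N)+o_p(1).
\]
In particular, DOSE is oracle-equivalent in each of the following cases.
\begin{itemize}
\item[(1)] $b\le m^{1-\epsilon}$ for a fixed $\epsilon>0$, with no condition on how the score depends on $x$.
\item[(2)] $\tau_N=o(\ell^{-1/2})$, with any Byzantine fraction $\alpha\le\alpha_0<1/2$.
\end{itemize}
\end{theorem}

When $m\le n^{1-\epsilon}$, the condition $b\ell^5\le\sqrt N$ holds automatically. One layout and one Newton step then give full efficiency, at any fraction below $1/2$, for every score covered by Lemma \ref{lapp}(2).

\begin{remark}\label{rci}
In the last round, let each machine also send the average of $\psi_{\theta_{T-1}}\psi_{\theta_{T-1}}^\top$ over the observations it owns, and let $\hat V$ be the entrywise median. Under either theorem, $\hat\Sigma=\hat\bH_{T-1}^{-1}\hat V\hat\bH_{T-1}^{-\top}$ is consistent. Hence the usual Wald intervals are valid and asymptotically as short as those from the full sample.
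\end{remark}

\subsection{Limits of other layouts}
Define
\[
\lambda=\frac{\log m}{\log(1/2\alpha)},\qquad r_*=\lfloor\lambda\rfloor .
\]
For a bounded function $\varphi$ with $\E\varphi=0$, let $P^\pm$ have density $1\pm(r_*/N)^{1/2}\varphi$ with respect to $P$. Let $\theta^\pm$ be the target under $P^\pm$. As in \citet{huber}, we measure precision by the probabilities of overshooting and undershooting.

\begin{theorem}[Exact efficiency of blind layouts]\label{th3}
Suppose $b\ell^5\le\sqrt N$ and $\lambda\to\lambda_0\in(1,\infty]$, where $\lambda_0$ is not an integer.
\begin{itemize}
\item[(1)] Use the blind order, with tuning (P) if $\lambda_0<2$ and (R) otherwise. For every $\varphi$ and all attacks, DOSE satisfies $(N/r_*)^{1/2}(\hat\theta-\theta^\pm)\stackrel d\to\mathbf N(0,\Sigma)$ under $P^\pm$.
\item[(2)] Let $\sigma^2=v^\top\Sigma v>0$, $z>0$ and $\epsilon>0$. There is a $\varphi$ such that, for all blind layouts and all protocols,
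\[
\liminf\ \max_\pm\ \sup_{\text{attacks}}\ \PP^\pm\Big\{\mp(N/r_*)^{1/2}v^\top(\hat\theta-\theta^\pm)>z\sigma\Big\}\ge\Phi(-z)-\epsilon .
\]
If $\lambda_0<\infty$, this holds even when the Byzantine set must be chosen before the data are drawn.
\end{itemize}
\end{theorem}

The best efficiency of a blind layout is therefore $1/r_*$. For $b=m^\gamma$ it steps down through $1,1/2,1/3,\dots$ at $\gamma=1/2,2/3,\dots$. For constant $\alpha$ it is asymptotic to $\log(1/2\alpha)/\log m$ and tends to zero. This holds however smooth the score is.

The last theorem applies to every layout, blind or not. It shows that the range of $b$ in Theorem \ref{th2}(1) cannot be enlarged, and that this part cannot be obtained without copies.

\begin{theorem}\label{th4}
Let $b\le\sqrt N$ and fix any sequence of layouts for observations in $[0,1]$. Suppose that either (i) $\log b/\log m\to1$, or (ii) $b/\sqrt m\to\infty$ and no observation is stored twice. Then there is a bounded function $y$ with the following property for the loss $\{\theta-y(x)\}^2/2$. For every sequence of protocols there are a fixed law $P$ with bounded density and a sequence of attacks under which $\sqrt N|\hat\theta-\ts|$ is not bounded in probability.
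\end{theorem}

\section{Discussions}\label{sec5}
The results locate the $\sqrt m$ barrier in the way the data are split. They apply when one party can order the data before distributing them. They do not apply when the observations must stay where they were collected. The ordering has to be carried out correctly, and it takes polynomial rather than linear time.

For smooth scores and constant $\alpha$, Theorem \ref{th1} works because each normal machine already reproduces the global score. Aggregation is essential when $m\gg n$, and for rough scores.

Several questions remain. We keep $p$ and $q$ fixed, and the convergence of $\tau_N$ can be slow when $q$ is large. Lemma \ref{lbal} holds for any kernel bounded by one, so a kernel suited to a family of models may help with diverging dimensions. We do not know the largest tolerable $b$ for a given smoothness class, or the least communication needed under (R). The powers of $\ell$ are not optimized, and we report no numerical experiments.

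\section{Assumptions}\label{sec6}
There are constants $L,\delta_0>0$ such that the following hold with $B_*=\{\theta:\|\theta-\ts\|\le\delta_0\}$.

\begin{assumption}[Convexity]\label{a1}
The set $\Theta$ is compact and convex and contains $B_*$. The loss is integrable in $x$ and convex in $\theta\in\R^p$, the subgradient $\psi$ is measurable, and $\Psi(\ts)=0$.
\end{assumption}
\begin{assumption}[Curvature]\label{a2}
The matrix $\bH$ is positive definite, and $\Psi$ is differentiable on $B_*$ with $\|\nabla\Psi(\theta)-\bH\|\le L\|\theta-\ts\|$.
\end{assumption}
\begin{assumption}[Sub-exponential score]\label{a3}
The envelope $Z=\sup_{\theta\in B_*}\|\psi(X,\theta)\|$ satisfies $\E e^{Z/L}\le2$.
\end{assumption}
\begin{assumption}[Continuity in mean square]\label{a4}
For $\theta\in B_*$, $\E\|\psi_\theta(X)-\psi^*(X)\|^2\le L\|\theta-\ts\|$.
\end{assumption}

\begin{remark}
Only the population score must be differentiable. Quantile regression is covered when the covariates are bounded and the conditional density is bounded and Lipschitz, provided $\bH$ is positive definite. Under these assumptions, \citet{niemiro} gives
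\begin{equation}\label{bahadur}
\hat\theta^*-\ts=-\bH^{-1}P_N\psi^*+o_p(N^{-1/2}).
\end{equation}
\end{remark}

\appendix
\section{Supplementary Material}

\subsection{Proof of Lemma \ref{lbal}}
Call the sets produced by the recursion \emph{nodes}. Each occupies a fixed interval of positions, and nodes of equal depth have equal size. For a node $A$ that is split, put $W_A=\sum_t\varepsilon_t\{h(x_t)-h(x_t')\}$. Then $W_A=\langle w,\sum_t\varepsilon_tv_t\rangle$, where
\[
w=\sqrt2\sum_t\{u(x_t)-u(x_t')\}e_t\ \oplus\ 2\sqrt2\,g,\qquad \|w\|^2\le4\sum_{x\in A}u(x)^2+8\|g\|_\HH^2 .
\]
By \eqref{gsw}, given the data and all earlier steps, $W_A$ is sub-Gaussian with variance proxy
\begin{equation}\label{proxy}
320\Big\{\sum_{x\in A}u(x)^2+\|g\|_\HH^2\Big\}.
\end{equation}
The same is true for fair signs when $g=0$.

Let $o_A$ be the value of $h-P_Nh$ at the middle observation of $A$, with $o_A=0$ if $|A|$ is even. The two children of $A$ have sums $(S_A-o_A\pm W_A)/2$, and the root has sum $0$. Hence, if $A_t$ is the $t$-th ancestor of $A$,
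\[
|S_A|\le\sum_{t\ge1}2^{-t}(|W_{A_t}|+|o_{A_t}|),\qquad |A_t|\le2^{t+1}|A|.
\]
An interval $J$ is a disjoint union of nodes and middle positions, with at most two of each kind per depth. It follows that
\begin{equation}\label{decomp}
|S_J|\le\sum_Ac_A|W_A|+\sum_Ac_A'|o_A|
\end{equation}
for nonrandom weights with $\sum_A(c_A+c_A')\le C\ell$ and $\sum_Ac_A|A|^{1/2}\le C|J|^{1/2}$.

By \eqref{gsw} each sign has mean zero. So, given the data, each position is occupied by a uniformly distributed index. Thus $\E W_A^2\le C(|A|\|u\|_2^2+\|g\|_\HH^2)$ and $\E o_A^2\le\|h\|_2^2$. Minkowski's inequality in \eqref{decomp} gives (1).

Fewer than $N$ nodes are split. With probability at least $1-2Ne^{-z}$, every $W_A^2$ is therefore at most $2z$ times \eqref{proxy}. Bound $\sum_{x\in A}u(x)^2$ either by $|A|\max_iu(X_i)^2$ or by $NP_Nu^2$. Then \eqref{decomp} gives (2). \qed

\subsection{Proof of Lemma \ref{lapp}}
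Smooth compactly supported functions belong to $\HH$ and are dense in $L^2(P)$. This proves (1).

For (2), let $\chi$ be a smooth probability density supported in the unit ball, and let $\chi_a=a^{-q}\chi(\cdot/a)$. Let $g$ be the convolution of $\chi_a$ with $\psi_l^*\mathbb I(\|\cdot\|\le\ell^2+1)$. Then $\|g\|_\HH\le a^{-\nu}\ell^C$ for $a\le1$. By Jensen's inequality, the region $\|x\|\le\ell^2$ contributes at most $Ca^\kappa$ to $\|\psi_l^*-g\|_2^2$. Its complement contributes $o(1/N)$, by the growth and tail conditions. Take $a=N^{-1/(8\nu)}$.

For (3), take $\mathcal X_N=\{\|x\|\le\ell^2\}$. Multiply $\psi_l(\cdot,\theta)$ by a smooth cutoff that equals $1$ on $\mathcal X_N$ and vanishes for $\|x\|\ge2\ell^2$. The product has Sobolev norm at most $\ell^C$. \qed

\subsection{Proof of Lemma \ref{lagg}}
We first show that at most $k$ blocks receive a wrong value. Under (P) this is immediate.

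Under (R), each removed pair contains a Byzantine machine. So the removed machines and the Byzantine machines together lie in a set $U$ of size $2b$. A block with a holder outside $U$ receives its true value. For a fixed $U$, there are $2\alpha M$ blocks owned by members of $U$. Any $k$ of them have all their holders in $U$ with probability at most $(2\alpha)^{(r-1)k}$. Since $M\le2b^2\ell^8$ and $(2\alpha)^r\le1/(b\ell^7)$,
\[
\PP(U\text{ contains all holders of $k$ blocks})\le\Big\{\frac{eM(2\alpha)^r}{k}\Big\}^k\le e^{-k}.
\]
There are at most $m^{2b}$ sets $U$, and $m^{2b}e^{-k}\to0$. This proves the claim.

Fix a coordinate. Let $x_{(1)}\le\dots\le x_{(M)}$ be the true block averages and $y_{(1)}\le\dots\le y_{(M)}$ the decoded ones. Both tunings have $2k<M$ for large $N$, and $x_{(i-k)}\le y_{(i)}\le x_{(i+k)}$ for $k<i\le M-k$. So the trimmed mean lies between the mean of the $M-2k$ smallest $x$'s and the mean of the $M-2k$ largest. Each of these differs from the mean of all the $x$'s by at most $(2k/M)(x_{(M)}-x_{(1)})$. Finally, $x_{(M)}-x_{(1)}\le2\max_J|S_J|/s$. \qed

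\subsection{Proofs of Theorems \ref{th1} and \ref{th2}}
We show that, uniformly over attacks,
\begin{equation}\label{expand}
\hat\theta-\ts=-\bH^{-1}P_K\psi^*+o_p(N^{-1/2}).
\end{equation}
The argument also covers the blind order, with $g=0$ in the definition of $\Gamma_N$.

\emph{Step 1: a good event.} Let $G$ be the set of grid points in $B_*$, so that $|G|\le CN^p$. Write $d_\theta=\|\theta-\ts\|$. The bounds below hold for all $\theta\in G$ on an event that does not involve the attack and has probability tending to one.

By Assumption \ref{a3}, all $N$ envelopes are at most $2L\ell$. Truncation at this level changes $\E(\psi_\theta-\psi^*)$ by $O(1/N)$. Bernstein's inequality and Assumption \ref{a4} then give
\begin{align}
\|P_N(\psi_\theta-\psi^*)-\Psi(\theta)\|&\le C\{(d_\theta\ell/N)^{1/2}+\ell^2/N\},\label{b1}\\
P_N\|\psi_\theta-\psi^*\|^2&\le C(d_\theta+\ell^3/N).\label{b2}
\end{align}
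Also $\|P_N\psi^*\|\le\ell/\sqrt N$. Lemma \ref{lbal}(2), with $g=0$ and $z=C\ell$, gives for all intervals $J$
\begin{equation}\label{b3}
\|S_J(\psi_\theta)\|\le C\ell^2|J|^{1/2},\qquad
\|S_J(\psi_\theta-\psi^*)\|\le C\ell^3\{(Nd_\theta)^{1/2}+1\}.
\end{equation}
The second bound uses \eqref{b2}. The first also holds for $\psi^*$.

Let $\Delta$ be the supremum of $\|\hat\Psi(\theta)-P_K\psi_\theta\|$ over $\theta\in G$ and over attacks. Under (P), all observations lie in $\mathcal X_N$ with probability tending to one. Lemma \ref{lbal}(2), with $g$ nearly attaining the infimum in $\Gamma_N$, gives $\|S_J(\psi_\theta)\|\le C\ell^2\Gamma_N$ for every block. By Lemma \ref{lagg}, $\Delta\le Cb\Gamma_N\ell^2/N$. Under (R), Lemma \ref{lagg} and \eqref{b3} give
\[
\Delta\le C\ell^2k/\sqrt{MK}\le C(\ell N)^{-1/2}.
\]
In both cases $\Delta=o(N^{-1/2})$. Since $1/K\le C\ell/N$, we obtain from \eqref{b1} and \eqref{b3}
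\begin{equation}\label{b4}
\hat\Psi(\theta)=\Psi(\theta)+P_K\psi^*+R(\theta),\qquad
\|R(\theta)\|\le\Delta+C\ell^4\{(d_\theta/N)^{1/2}+1/N\}.
\end{equation}
Moreover $\|P_K\psi^*\|\le C\ell^3N^{-1/2}$, so $\|\hat\Psi(\theta)-\Psi(\theta)\|\le C\ell^4N^{-1/2}$.

\emph{Step 2: the initial value.} Let $\rho=\ell^3/\sqrt n$. A machine owns an interval of length at least $n/(2r)$. By \eqref{b1} and \eqref{b3}, its average score $\Psi^{(j)}$ is within $o(\rho)$ of $\Psi$ on $G$.

Take $\theta=\ts+tu$ with $\|u\|=1$ and $t\ge2\rho$, and let $\theta'$ be a grid point nearest to $\ts+\rho u$. Then $\Psi^{(j)}(\theta')=\rho\bH u+o(\rho)$, and
\[
\langle\Psi^{(j)}(\theta'),\theta-\theta'\rangle=\rho(t-\rho)\{u^\top\bH u+o(1)\}>0,
\]
uniformly in $j$, $u$ and $t$. By convexity the local loss is larger at $\theta$ than at $\theta'$. So every normal machine reports a point within $2\rho$ of $\ts$. These machines form a majority, hence $\|\theta_0-\ts\|\le C\rho$.

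\emph{Step 3: the Newton steps.} Write $\rho_t=\|\theta_t-\ts\|$ and suppose $\rho_t=o(1)$. All queried points then lie in $G$. Assumption \ref{a2} and Step 1 give
\[
\|\hat\bH_t-\bH\|\le C(\rho_t+\ell^4N^{-1/4}),\qquad \|\hat\Psi(\theta_t)\|\le C(\rho_t+\ell^4N^{-1/2}).
\]
Using \eqref{b4},
\begin{equation}\label{newton}
\theta_{t+1}-\ts=-\bH^{-1}\{P_K\psi^*+R(\theta_t)\}+O\{(\rho_t+\ell^4N^{-1/4})(\rho_t+\ell^4N^{-1/2})\}.
\end{equation}
In particular, $\rho_{t+1}\le C\ell^4N^{-1/2}+C(\rho_t+\ell^4N^{-1/4})\rho_t$.

Since $n\ge m^c$, $\rho_0$ is at most a fixed negative power of $N$. After a bounded number of steps we therefore have $\rho_t\le N^{-1/4-c'}$ for some $c'>0$, and this persists. If $m\le n^{1-\epsilon}$, it holds already at $t=0$. For such $t$, both $R(\theta_t)$ and the last term of \eqref{newton} are $o(N^{-1/2})$. This proves \eqref{expand}.

\emph{Step 4: comparison with the global estimator.} Under (P), $K=N$, and Theorem \ref{th1} follows from \eqref{bahadur} and \eqref{expand}. Under (R), apply Lemma \ref{lbal}(1) with $J=[K]$ and $g$ nearly attaining the infimum in $\tau_N$. This gives
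\[
\{\E\|P_K\psi^*-P_N\psi^*\|^2\}^{1/2}\le C(r/N)^{1/2}\tau_N+C\ell^2N^{-3/4},
\]
which proves the bound in Theorem \ref{th2}. In case (1), $r$ is bounded and $\tau_N\to0$. In case (2), $r=O(\ell)$.

For Remark \ref{rci}, Step 3 shows that $\hat\bH_{T-1}$ is consistent. By Lemma \ref{lbal}(2), each normal machine's average of $\psi_\theta\psi_\theta^\top$ is within $C\ell^3(r/n)^{1/2}$ of $P_N\psi_\theta\psi_\theta^\top$, uniformly on $G$. At $\theta=\theta_{T-1}$ the latter converges to $\E\psi^*\psi^{*\top}$, by \eqref{b2} and the law of large numbers. \qed

\subsection{A coupling that alters few machines}
\begin{lemma}\label{lcouple}
Let $E_1,\dots,E_{N'}$ be nonempty subsets of $[m]$ with $|E_i|\le d$ and $\sum_i|E_i|\le N$. Let $Q_1$ have density $1+\phi$ with respect to $Q_0$, where $|\phi|\le\eta\le\beta^d$ and $0<\beta<1$. There are samples $X\sim Q_0^{N'}$ and $Y\sim Q_1^{N'}$, and random sets $B_0\subset B\subset[m]$, such that $B_0$ is independent of $X$ and
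\[
X_i\ne Y_i\ \Longrightarrow\ E_i\subset B.
\]
We may arrange either of the following.
\begin{itemize}
\item[(a)] $|B_0|\sim\operatorname{Bin}(m,\beta)$ and $\E|B\setminus B_0|\le\eta(mN\beta^{1-d})^{1/2}$.
\item[(b)] $\PP(B\ne B_0)\le1/m$ and $\E|B_0|\le2\beta m+4\eta\{mN(2/\beta)^{d-1}\log m\}^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
The idea is to put all the tilt on observations whose holders are all flagged, scaled so that it averages to $\phi$.

\emph{Construction.} At time $i$ we generate flags $\xi_{1,i},\dots,\xi_{m,i}\in\{0,1\}$, nondecreasing in $i$, and then $Y_i$. Let $\mathcal G_{j,i}$ be generated by $Y_1,\dots,Y_{i-1}$ and the flags $\xi_{j',i'}$ with $j'\le j$ and $i'\le i$. We maintain $\mathcal G_{j-1,i}$-measurable numbers $\pi_{j,i}$ with
\begin{equation}\label{inv}
\PP(\xi_{j,i}=1\mid\mathcal G_{j-1,i})=\pi_{j,i}\ge\beta_j\ge\beta .
\end{equation}
The floors $\beta_j$ and the starting values $\pi_{j,1}$ are $\mathcal G_{j-1,1}$-measurable and are chosen below. The flags at time $1$ are drawn in order according to \eqref{inv}. Put $w_{0,i}=1$ and
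\[
w_{j,i}=\prod_{j'\in E_i,\ j'\le j}\xi_{j',i}/\pi_{j',i}.
\]
Given the past, draw $Y_i$ with $Q_0$-density $1+w_{m,i}\phi$. This is nonnegative because $\eta\le\beta^d$. Set $X_i=Y_i$ if $w_{m,i}=0$, and otherwise draw $X_i$ afresh from $Q_0$.

By \eqref{inv}, $\E(w_{j,i}\mid\mathcal G_{j-1,i})=w_{j-1,i}$. So, given $\mathcal G_{j,i}$, the density of $Y_i$ is $1+w_{j,i}\phi$. By Bayes' formula, $\pi^+_{j,i}=\PP(\xi_{j,i}=1\mid\mathcal G_{j-1,i},Y_i)$ equals $\pi_{j,i}$ if $j\notin E_i$, and
\[
1-\pi^+_{j,i}=\frac{1-\pi_{j,i}}{1+w_{j-1,i}\phi(Y_i)}\qquad\text{if }j\in E_i .
\]
Put $\pi_{j,i+1}=\max(\pi^+_{j,i},\beta_j)$. If $\xi_{j,i}=0$, raise the flag with probability $(\pi_{j,i+1}-\pi^+_{j,i})/(1-\pi^+_{j,i})$, using a fresh coin. The new flags of machines $j'<j$ depend only on $\mathcal G_{j-1,i}$, $Y_i$ and fresh coins. They give no further information on $\xi_{j,i}$, so \eqref{inv} holds at time $i+1$.

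Taking $j=0$ above shows that $Y\sim Q_1^{N'}$. Given the past, $X_i$ has law $Q_0$ in both cases. So $X\sim Q_0^{N'}$, independently of the initial flags. Let $B_0$ and $B$ be the sets flagged at times $1$ and $N'$. If $X_i\ne Y_i$, then $w_{m,i}>0$ and hence $E_i\subset B$.

The increment $\zeta_{j,i}=\pi^+_{j,i}-\pi_{j,i}$ has mean zero given $\mathcal G_{j-1,i}$. For $j\in E_i$ we have $\eta w_{j-1,i}\le\eta\beta^{1-d}\le\beta\le\pi_{j,i}$. Therefore
\begin{equation}\label{incr}
|\zeta_{j,i}|\le\eta\,w_{j-1,i}\,\mathbb I(j\in E_i).
\end{equation}
Let $n_j$ be the number of sets $E_i$ that contain $j$.

\emph{Part (a).} Take $\pi_{j,1}=\beta_j=\beta$. Then $\pi_{j,i+1}-\beta=(\pi_{j,i}-\beta+\zeta_{j,i})_+$, so
\[
\E(\pi_{j,i+1}-\beta)^2\le\E(\pi_{j,i}-\beta)^2+\E\zeta_{j,i}^2 .
\]
By \eqref{inv}, each factor of $w_{j-1,i}$ multiplies its second moment by at most $1/\beta$. Hence $\E w_{j-1,i}^2\le\beta^{1-d}$ for $j\in E_i$. With \eqref{incr},
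\[
\PP(j\in B)-\beta=\E\pi_{j,N'}-\beta\le\eta(n_j\beta^{1-d})^{1/2}.
\]
Sum over $j$ and use $\sum_j\sqrt{n_j}\le\sqrt{mN}$.

\emph{Part (b).} Define, recursively in $j$,
\begin{gather*}
a_{j,i}=\prod_{j'\in E_i,\ j'\le j}\xi_{j',1}/\beta_{j'},\qquad V_j=\eta^2\sum_{i:\,j\in E_i}a_{j-1,i}^2,\\
\beta_j=\min\{1,\beta+2(V_j\log m)^{1/2}\},\qquad \pi_{j,1}=\min\{1,2\beta_j\}.
\end{gather*}
Since $\pi_{j,1}/\beta_j^2\le2/\beta$, we have $\E V_j\le\eta^2n_j(2/\beta)^{d-1}$. This gives the bound on $\E|B_0|$.

Let $\mathcal M_j$ be the martingale with increments $\zeta_{j,i}\mathbb I(\xi_{j',i}=\xi_{j',1}\text{ for all }j'<j)$. By \eqref{incr}, its increments are bounded by $\eta a_{j-1,i}\mathbb I(j\in E_i)$. Suppose $j$ is the smallest member of $B\setminus B_0$. Then $\pi_{j,1}=2\beta_j<1$, and $\pi^+_{j,i}$ falls below $\beta_j$ at some time. At the first such time, $\mathcal M_j<-\beta_j$. Given $\mathcal G_{j-1,1}$, the maximal Azuma inequality bounds the probability of this by $\exp\{-\beta_j^2/(2V_j)\}\le m^{-2}$. A union bound over $j$ finishes the proof.
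\end{proof}

\begin{lemma}\label{ltwo}
Let $b\le\sqrt N$ and $\lambda\to\lambda_0\in(1,\infty]$. Fix $\epsilon'\in(0,1)$ such that $r_0=\lfloor(1-\epsilon')\lambda\rfloor\ge1$ for large $N$. For any fixed lists of indices and any protocol, there are attacks under $P^-$ and $P^+$, and a coupling of the two runs, for which the outputs coincide with probability at least
\[
2\Phi\{-\|\varphi\|_2(r_*/r_0)^{1/2}\}-o(1).
\]
The $o(1)$ is uniform in the lists and the protocol. If $\lambda_0<\infty$, the Byzantine sets can be taken independent of the data.
\end{lemma}

\begin{proof}
Call an observation \emph{heavy} if at least $r_0$ machines store it. Call the other stored observations \emph{light}. There are at most $N/r_0$ heavy ones. Couple their laws under $P^-$ and $P^+$ maximally. By local asymptotic normality \citep[Chapter 7]{vdv}, they all agree with at least the stated probability.

If $r_0\ge2$, couple the light observations independently of the heavy ones by Lemma \ref{lcouple}(a). Take $Q_0=P^-$, $Q_1=P^+$, $d=r_0-1$ and $\beta=2\alpha(1-1/\ell)$, and let $E_i$ be the set of holders. We may take $\eta=C(r_*/N)^{1/2}$. Since $r_0\le r_*=O(\ell)$ and $(2\alpha)^{-r_0}\le m^{1-\epsilon'}$,
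\[
\beta^d\ge\frac{m^{\epsilon'}}{Cb}\ge\eta,\qquad
\E|B\setminus B_0|\le C\{r_*m(2\alpha)^{2-r_0}\}^{1/2}\le Cb\,\ell^{1/2}m^{-\epsilon'/2}.
\]
Because $\lambda_0>1$, $b$ is at least a positive power of $m$. Chebyshev's inequality gives $|B_0|\le2b-b/\ell$, and Markov's inequality gives $|B\setminus B_0|\le b/\ell$, both with probability tending to one. On this event, split $B$ into sets $B^-$ and $B^+$ of size at most $b$.

Let $X$ and $Y$ be the coupled samples. Under $P^-$, the adversary sees $X$, draws $(Y,B)$ from its conditional law, and lets the machines in $B^-$ follow the protocol on $Y$. Under $P^+$, it sees $Y$, draws $(X,B)$, and lets the machines in $B^+$ follow the protocol on $X$. If $|B|>2b$, it does nothing. Suppose $|B|\le2b$ and the heavy observations agree. Then in both runs $B^-$ acts on $Y$ and $B^+$ acts on $X$, while every other machine holds the same values in $X$ and $Y$. With the same protocol coins, the outputs coincide.

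If $\lambda_0<\infty$, then $d$ is bounded, and we use Lemma \ref{lcouple}(b) with $\beta=\alpha/\ell$. The same estimates hold up to powers of $\ell$. They give $\eta\le\beta^d$ and $\E|B_0|=o(b)$. So $B=B_0$ and $|B_0|\le b$ with probability tending to one. Under $P^-$, let the machines in $B_0$ act on $Y$. Under $P^+$, let no machine be faulty.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}
Put $\delta=(r_*/N)^{1/2}$. By Assumption \ref{a4}, the mean score under $P^\pm$ is
\[
\Psi(\theta)\pm\delta\E(\varphi\psi^*)+O(\delta\|\theta-\ts\|^{1/2}).
\]
Fix $a>0$. At $\theta=\ts\mp\delta\bH^{-1}\E(\varphi\psi^*)+\delta u$ with $\|u\|=a$, it equals $\delta\{\bH u+o(1)\}$, uniformly in $u$. Its inner product with $u$ is positive, so by convexity every minimizer lies inside this sphere. As $a$ is arbitrary,
\begin{equation}\label{shift}
\theta^\pm-\ts=\mp\delta\,\bH^{-1}\E(\varphi\psi^*)+o(\delta).
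\end{equation}

(1) If $\lambda_0<2$, then $b\le m^{1/2-c'}$ for some $c'>0$. Taking $g=0$ and $\mathcal X_N=\{Z\le2L\ell\}$ gives $\Gamma_N\le C\ell\sqrt n$, so the condition of Theorem \ref{th1} holds. If $\lambda_0>2$, then $r=\lceil\lambda\{1+o(1)\}-1\rceil\sim r_*$. In both cases \eqref{expand} holds with $K\sim N/r_*$.

Under the blind order the $K$ stored observations are i.i.d. Given the permutations, the set of outputs that attacks can produce depends only on these observations. Their law under $P^\pm$ is contiguous to their law under $P$. So \eqref{expand} also holds under $P^\pm$. The claim follows from \eqref{shift} and the central limit theorem.

(2) Let $\phi_v=-v^\top\bH^{-1}\psi^*$, which has mean $0$ and variance $\sigma^2$. For small $\epsilon'>0$, approximate $(z+\epsilon'/2)\phi_v/\sigma$ in $L^2(P)$ by a bounded, centered $\varphi$. We can ensure $\E(\varphi\phi_v)>z\sigma$ and $\|\varphi\|_2\le z+\epsilon'$. By \eqref{shift}, $\pm v^\top(\theta^\pm-\ts)>z\sigma\delta$ for large $N$.

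Condition on the seed of the layout and apply Lemma \ref{ltwo}. When the two outputs coincide, the error event in the theorem occurs in at least one run. So the two error probabilities sum to at least
\[
2\Phi\{-(z+\epsilon')(r_*/r_0)^{1/2}\}-o(1).
\]
If $\lambda_0<\infty$, then $r_0=r_*$ for small $\epsilon'$ and large $N$, since $\lambda_0$ is not an integer. If $\lambda_0=\infty$, then $r_*/r_0\to1/(1-\epsilon')$. Taking $\epsilon'$ small proves the bound. \qed

\subsection{Proof of Theorem \ref{th4}}
We hide the signal in binary digits that the layout does not see, in the manner of the slow-rate constructions of \citet{devroye}. Let $R_d(x)=\pm1$ encode the $d$-th binary digit of $x$.

Put $\varrho=r_*$ in case (i), where $\lambda\to\infty$, and $\varrho=b/\sqrt m$ in case (ii). Then $\varrho\to\infty$ and $\delta=(\varrho/N)^{1/2}\to0$. Consider fixed lists and $N$ i.i.d.\ signs with mean $-\delta$ or $+\delta$. For large $N$, the two runs of any protocol can be attacked and coupled so that the outputs coincide with probability at least $1/4$. In case (i) this is Lemma \ref{ltwo} with small $\epsilon'$, since $2\Phi(-1)>1/4$. In case (ii), use Lemma \ref{lcouple}(a) with $d=1$, $\beta=\alpha$ and $\eta=3\delta$. Here $\eta\le\beta$ and $\E|B\setminus B_0|\le3(b\sqrt m)^{1/2}=o(b)$. So $|B|\le2b$ with probability tending to one, and the attacks in Lemma \ref{ltwo} apply.

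Choose sample sizes $N_k$ along which $\varrho_k\ge16^k$ and $\delta_k\le2^{-k-1}$. For fixed $N_k$ and a fixed seed, the layout is a measurable function on $[0,1]^{N_k}$ with finitely many values. Changing the $d$-th digits of some observations translates the sample by one of $3^{N_k}$ vectors, each with entries at most $2^{-d}$ in absolute value. Translation is continuous in $L^1$. Hence we can choose increasing $d_k$ such that the event
\[
\mathcal A_k=\{\text{some change of the $d_k$-th digits changes the lists}\}
\]
has probability at most $2^{-N_k}/k$ for uniform observations and a random seed.

Define $y=\sum_k2^{-k}R_{d_k}$. For a sign sequence $\varsigma$, let $P_\varsigma$ have density $\prod_k(1+\varsigma_k\delta_kR_{d_k})$, which is at most $2$. Under $P_\varsigma$ the digits are independent, $\mathcal A_k$ has probability at most $1/k$, and
\[
\ts=\sum_k2^{-k}\varsigma_k\delta_k .
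\]

Fix $k$ and all signs except $\varsigma_k$. Condition on the seed and on all digits other than the $d_k$-th. Their law does not depend on $\varsigma_k$, and they determine whether $\mathcal A_k$ occurs. Outside $\mathcal A_k$ the lists are fixed, and the remaining digits are i.i.d.\ signs with mean $\varsigma_k\delta_k$. So the outputs for $\varsigma_k=\pm1$ can be made to coincide with probability at least $(1-1/k)/4$. The two targets differ by $2^{1-k}\delta_k$, and $\sqrt{N_k}\,2^{-k}\delta_k\ge2^k$.

Now draw the signs $\varsigma_k$ independently and uniformly. For large $k$, under the attacks just constructed,
\[
\E_\varsigma\,\PP_\varsigma\big(\sqrt{N_k}\,|\hat\theta-\ts|\ge2^k\big)\ge1/9 .
\]
By the reverse Fatou lemma, for some $\varsigma$ the upper limit of these probabilities is at least $1/9$. Take $P=P_\varsigma$. \qed

\end{document}
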